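# THE SIZE OF LINEAR AND SEMIDEFINITE PROGRAMS FOR MULTIVARIATE DISCRETE MOMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

A random vector takes its values in $\{0,\dots,n\}^d$, and a fixed, downward closed family of its moments is prescribed. We ask how large a linear or semidefinite program must be in order to describe the possible moment vectors, and we prove a dichotomy. If the family determines the full covariance matrix of no pair of components, then a linear program of size polylogarithmic in $n$ suffices. In every other case each semidefinite program has size at least $n^c$ for large $n$, where $c>0$ is a very small absolute constant, and each linear program has size of order at least $\sqrt n$. The decisive case is the bivariate problem with moments of order at most two.

*AMS subject classifications.* Primary: 60E15, 90C22; Secondary: 44A60, 52B12, 90C05.

*Key words and phrases.* Discrete moment problem, moment inequalities, extended formulations, sums of squares, interpolation.

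## 1. Introduction

Let $\xi$ be a random vector with values in $\{0,\dots,n\}^d$. Let $\Lambda$ be a finite set of exponent vectors that is downward closed, so that with $\alpha$ it contains every nonnegative integer vector $\alpha'\le\alpha$. If only the moments $\mu_\alpha=E[\xi^\alpha]$, $\alpha\in\Lambda$, are known, then the best bounds on $E[f(\xi)]$ are the optimum values of

$$\min(\max)\sum_z f(z)p_z \tag{1.1}$$

subject to

$$\sum_z z^\alpha p_z=\mu_\alpha\quad(\alpha\in\Lambda),\qquad p_z\ge0 .$$

The vectors $\mu$ with $\mu_0=1$ for which (1.1) is feasible form the *moment polytope* $\mathcal M_n(\Lambda)$. Its valid inequalities are the linear moment inequalities that hold for every distribution on the grid.

A *semidefinite formulation of size $r$* of a convex set $\mathcal C$ is a representation

$$\mathcal C=\{\Phi(u):F(u)\succeq0\}. \tag{1.2}$$

Here $u$ ranges over a finite-dimensional affine space, $\Phi$ and $F$ are affine, and $F(u)$ is a symmetric $r\times r$ matrix. The formulation is *linear* if $F$ is diagonal. The constraints of (1.1) are a linear formulation of size $(n+1)^d$.

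In one variable far less is needed. Prékopa (1990) described all dual feasible bases of (1.1) for objectives with positive divided differences of the appropriate order. The underlying fact is that the extreme nonnegative polynomials are products of factors $z$, $n-z$ and $(z-j)(z-j-1)$. Bogomolov, Fiorini, Maksimenko and Pashkovich (2015) used this product structure to obtain linear formulations of polylogarithmic size.

Prékopa (1993) began to carry the univariate theory over to two variables. Already for the moments of order at most two, his bounds came from three subfamilies of the constraints, treated one at a time. Further dual feasible bases were found by Mádi-Nagy and Prékopa (2004). We determine exactly when a description as economical as the univariate one exists. Below, $e_i$ denotes the $i$th unit vector.

**THEOREM 1.1** *Fix $d$ and a finite downward closed set $\Lambda$, and let $m$ be the largest exponent of a single variable in $\Lambda$.*

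(a) *If there are no $i\ne j$ with $2e_i,\ e_i+e_j,\ 2e_j\in\Lambda$, then $\mathcal M_n(\Lambda)$ has a linear formulation of size $O((\log n)^{\lfloor m/2\rfloor})$.*

(b) *Otherwise, for all sufficiently large $n$, every semidefinite formulation of $\mathcal M_n(\Lambda)$ has size at least $n^c$, and every linear formulation has size at least $c_0\sqrt n$. Here $c$ and $c_0$ are positive absolute constants.*

Thus the bivariate problem with exponents bounded by $m_1$ and $m_2$ has formulations of polylogarithmic size if and only if $\min(m_1,m_2)\le1$. The problem with total order bounded by $m$ has them if and only if $m\le1$. Each of Prékopa's three subfamilies falls under (a), while their union falls under (b).

For distributions on the whole square, the moments of order at most two have a semidefinite formulation of constant size (Anstreicher and Burer (2010)). So in this problem the whole cost comes from using the knowledge that the support is discrete.

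Lower bounds for semidefinite formulations of explicit polytopes were obtained by Lee, Raghavendra and Steurer (2015), and exponential ones by OpenAI (2026) and by Kothari and Lin (2026). In those results the number of variables tends to infinity. The published bounds of polynomial order in fixed dimension that we know of rest on counting arguments; see Fiorini, Rothvoß and Tiwary (2012), Briët, Dadush and Pokutta (2015), and Kwan, Sauermann and Zhao (2022). They concern generic, random or unspecified point sets and give no information about the grid. The polytope that decides part (b) is explicit and has dimension five.

Part (a) is a short consequence of known results and is proved in Section 2. The main contribution is the semidefinite bound, which occupies Sections 3–5. The linear bound is proved in Section 6.

## 2. Problems That Reduce to the Univariate Case

We use two known facts. For $n\ge m\ge2$, the polytope $\operatorname{conv}\{(z,z^2,\dots,z^m):z=0,\dots,n\}$ has a linear formulation of size at most $2(2\lfloor\log_2n\rfloor+2)^{\lfloor m/2\rfloor}$ (Bogomolov et al. (2015), Theorem 5). If polytopes have linear formulations of sizes $r_1,\dots,r_k$, then the convex hull of their union has one of size at most $\sum_i(r_i+1)$ (Balas (1979)).

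**PROOF OF THEOREM 1.1(a)** Let $S=\{i:2e_i\in\Lambda\}$. For $i\notin S$, every monomial $z^\alpha$, $\alpha\in\Lambda$, is affine in $z_i$. Hence the moment polytope is generated by the grid points with $z_i\in\{0,n\}$ for all $i\notin S$.

Fix these coordinates in one of at most $2^d$ ways. By the hypothesis and downward closedness, no monomial involves two variables from $S$. The convex hull of the corresponding moment vectors is therefore an affine image of a product of $|S|$ univariate moment polytopes. The two facts above complete the proof. □

Under the hypothesis of part (b), $\mathcal M_n(\Lambda)$ projects onto the polytope of the bivariate problem of order two. From now on we consider only that problem.

## 3. Sums of Squares Associated with the Bivariate Problem

Equal spacing of the possible values is not needed. Let $X$ be any set consisting of one point from each square $[i,i+1)\times[j,j+1)$, $0\le i,j\le n$. We write its points as $z=(x,y)$ and put

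$$\mathcal M(X)=\operatorname{conv}\{(x,y,x^2,xy,y^2):(x,y)\in X\}.$$

For $\mu\in\mathbb R^5$ and a quadratic polynomial $p$, let $E_\mu[p]$ be obtained by replacing each nonconstant monomial of $p$ by the corresponding component of $\mu$.

A line $\ell(x)=ax+b$ is identified with the point $(a,b)$, and sets of lines are measured by area. Let

$$\Omega=[0,1/4]\times[n/4,n/2],\qquad t_\ell=y-\ell(x),\qquad \delta=n^{-3/2}.$$

We study the moment inequalities

$$E_\mu[t_\ell^2]\ge\delta^2. \tag{3.1}$$

For a given $z$, the lines with $|t_\ell(z)|<2\delta$ make up at most the fraction $16\delta/n$ of $\Omega$. Hence, for all lines in $\Omega$ except a fraction $O(n^{-1/2})$,

$$E_\mu[t_\ell^2]\ge4\delta^2\qquad\text{for every }\mu\in\mathcal M(X). \tag{3.2}$$

**NUMERICAL EXAMPLE** Inequalities of this kind are discrete refinements of the Cauchy–Schwarz inequality. Let $X=\{0,\dots,9\}^2$ and

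$$\mu_{10}=4,\qquad\mu_{01}=4.25,\qquad\mu_{20}=18.5,\qquad\mu_{11}=18.25 .$$

The regression line is $\ell(x)=x/2+9/4$, and $E_\mu[t_\ell^2]=\mu_{02}-18.6875$. On the square, the sharp bound is $\mu_{02}\ge18.6875$. On the grid, $4t_\ell$ is odd, so $\mu_{02}\ge18.75$. The latter value is attained by the uniform distribution on $(2,3),(3,4),(5,5),(6,5)$.

In view of (3.2), the semidefinite part of Theorem 1.1(b) is contained in the following result.

**THEOREM 3.1** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and every $X$ as above. If a convex set $\mathcal C$ contains $\mathcal M(X)$, and (3.1) is valid on $\mathcal C$ for at least half of the lines in $\Omega$, then every semidefinite formulation of $\mathcal C$ has size at least $n^c$.*

The first step is the factorization principle of Yannakakis (1991) and of Gouveia, Parrilo and Thomas (2013).

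**LEMMA 3.2** *Suppose that $\mathcal C\supset\mathcal M(X)$ has a semidefinite formulation of size $r$. Then there is a space $V$ of functions on $X$, with $\dim V\le r^2+1$, such that every quadratic $p$ with $E_\mu[p]\ge0$ on $\mathcal C$ agrees on $X$ with a sum of squares of elements of $V$.*

**PROOF** In (1.2), choose a feasible point at which $F$ has maximal rank. The kernel of that matrix is annihilated by every feasible $F(u)$. Impose this as a system of equations on $u$, and restrict $F$ to the orthogonal complement of the kernel. Slater's condition now holds, so duality gives $E_{\Phi(u)}[p]=\operatorname{tr}(ZF(u))+b_0$ with $Z\succeq0$ and $b_0\ge0$.

For each $z\in X$, fix a feasible $u_z$ that is mapped to the moment vector of $z$. Then $p(z)$ equals $b_0$ plus the sum of the squared entries of $Z^{1/2}F(u_z)^{1/2}$. Let $V$ be spanned by $1$ and the entries of $F(u_z)^{1/2}$. □

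Thus (3.1) leads to an identity $\sum h_k^2+\delta^2=t_\ell^2$ on $X$, so that $\sum h_k^2+\delta^2$ is a multiple of $t_\ell$. An identity of this kind between polynomials would be refuted by putting $t_\ell=0$. Here the $h_k$ are arbitrary functions on $X$, and $t_\ell$ has no zero there. We shall show that, along most lines, a space of low dimension nevertheless admits an approximate division by $t_\ell$. Each division makes $\sum h_k^2+\delta^2$ smaller by a fixed power of $n$ on most of a slightly narrower strip. After a bounded number of divisions it would fall below $\delta^2$.

The following conventions hold until the end of Section 5. The number $n$ tends to infinity along some sequence, and

$$K=10^5,\qquad L=\lfloor n^{1/K}\rfloor,\qquad N=L^K=(1-o(1))n .$$

The letter $C$ denotes absolute constants, which may depend on $K$. A quantity is *subpolynomial* if it is at most $n^{o(1)}$; such a quantity is $o(L)$. *Most lines* means all lines in $\Omega$ except a fraction $o(1)$.

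The *columns* are the sets $X_i=\{z\in X:i\le x<i+1\}$, $0\le i<N$. For a function $g$ on $X$ put

$$\sigma_i(g;\ell,w)=\frac1w\sum_{z\in X_i,\ |t_\ell(z)|\le w}g(z).$$

For all lines and widths to which we apply this notation, $1\le\sigma_i(1;\ell,w)\le3$.

For a finite tuple $h=(h_k)$ of functions we write $|h|^2=\sum_kh_k^2$ and $\|h\|^2=\sum_{z\in X}|h(z)|^2$. A quadratic form is evaluated at a tuple by summing over the components. For a space $U$ of functions, $U^2$ is the span of the products of two elements of $U$, and $U[k]$ is the span of the products of elements of $U$ with polynomials of degree at most $k$.

We also use Auerbach's lemma in the following form. Given a seminorm on a space of dimension at most $k$, there are at most $k$ vectors of seminorm one such that every vector of seminorm at most one is, up to a vector of seminorm zero, a combination of them with coefficients in $[-1,1]$.

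## 4. Lagrange Polynomials Associated with a Strip

Let $\varphi(s)=\frac14\max(2-|s|,0)$, so that $\int\varphi=1$. Given a line $\ell$ and a set $T$ of columns, define the quadratic forms

$$A_\tau(h)=\frac1N\sum_{i\in T}\sum_{z\in X_i}\varphi(t_\ell(z)-\tau)\,h(z)^2. \tag{4.1}$$

They average $h^2$ along the parallels of $\ell$. We show that $A_\tau$ is close to a polynomial in $\tau$. The error is measured against the size of $h$ *near the line*, which may be far smaller than its size on $X$.

**THEOREM 4.1** *Let $U$ be a space of functions on $X$ of dimension $R\ge1$, and let $0<\kappa\le1$, $0<\nu\le1/2$. Suppose that $R$, $\log(2/\kappa)$ and $1/\nu$ are subpolynomial. Let $n^{1/10}\le w\le n^{1/9}$ and $\rho=w/L^2$. Then there is a subpolynomial $\Gamma\ge1$ such that, for most lines $\ell$, there are a set $T$ of at least $(1-\nu)N$ columns and a quadratic form $Q$ on $U$ with the following properties.*

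(i) *For every $h\in U$,*
$$Q(h)\ge\kappa\|h\|^2+\frac1N\sum_{i\in T}\sigma_i(h^2;\ell,w).$$

(ii) *If $h$ is a tuple in $U$ and $\sigma_i(|h|^2;\ell,3Kw)\le M$ for all but at most $N/(2\Gamma)$ columns, then $Q(h)\le6KM+2\kappa\|h\|^2$.*

(iii) *There is a polynomial $P_\tau$ in $\tau$ of degree less than $K$, whose coefficients are quadratic forms on $U$, such that*
$$A_\tau\preceq P_\tau\preceq A_\tau+\frac2wQ\qquad(|\tau|\le\rho).$$

Some columns have to be discarded, because $U$ may contain irregular functions supported on a single column. For this we use a variant of outlier removal (see Dunagan and Vempala (2004)).

**LEMMA 4.2** *Let $Q_0\succ0$ and $0\preceq G_1,\dots,G_L\preceq Q_0/\kappa$ be quadratic forms on $U$, and put $\gamma=4KR^2\nu^{-1}\log_2(2/\kappa)$. One can delete at most $\nu L/K$ indices so that the remaining set $\mathcal J$ satisfies*

$$G_j\preceq\gamma\Big(Q_0+\frac1L\sum_{k\in\mathcal J}G_k\Big)\qquad(j\in\mathcal J).$$

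**PROOF** Start with all indices. Let $Q$ be the form in parentheses for the current set, and delete every $j$ with $\operatorname{tr}(Q^{-1}G_j)>\gamma/2$. These traces sum to at most $LR$, so at most $2LR/\gamma$ indices are deleted. Let $Q'\preceq Q$ be the new form.

If $Q'\succeq Q/2$, the assertion holds and we stop. Otherwise $\det Q'\le\frac12\det Q$, and we repeat the step. All the forms lie between $Q_0$ and $2Q_0/\kappa$, so there are at most $2R\log_2(2/\kappa)$ rounds. □

We now construct $T$ and $Q$ at random. A *block of level $k$*, $0\le k\le K$, is an interval $I=[x_I,x_I+L^k)\subset[0,N)$ with $x_I$ a multiple of $L^k$. We identify it with the set of its columns. A block of positive level consists of $L$ blocks of the preceding level, called its children.

Let $\varepsilon_0$ and $\varepsilon_I$, for the blocks $I$ of positive level, be independent random variables with a fixed $C^\infty$ density supported in $[-1,1]$. For an arbitrary line $\ell$ put

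$$\hat\ell(x)=\ell(x)+w\Big(\varepsilon_0+\sum_{I\ni x}\varepsilon_I\frac{x-x_I}{|I|}\Big),\qquad Y_i=\{z\in X_i:|y-\hat\ell(x)|\le(K+2)w\}.$$

Since $|\hat\ell-\ell|\le(K+1)w$, we have

$$\{z\in X_i:|t_\ell(z)|\le w\}\subset Y_i\subset\{z\in X_i:|t_\ell(z)|\le3Kw\}. \tag{4.2}$$

Let $G_i(h)=w^{-1}\sum_{z\in Y_i}h(z)^2$ and $Q_0(h)=\kappa\|h\|^2$. For each block $I$ we define a set $T_I$ of its columns, and put $G_I=|I|^{-1}\sum_{i\in T_I}G_i$. A block of level zero retains its only column. For a block of positive level, apply the procedure of Lemma 4.2 to the forms $G_J$ of its children, and let $T_I$ be the union of the sets $T_J$ over the remaining children. Note that $T_I$ depends only on the sets $Y_i$, $i\in I$.

Finally let

$$I^*=[0,N),\qquad T=T_{I^*},\qquad Q=Q_0+G_{I^*},\qquad\Gamma=(\gamma+1)^K .$$

Then $|T|\ge(1-\nu/K)^KN\ge(1-\nu)N$. For each remaining child $J$ of $I$ we have $Q_0+G_J\preceq(\gamma+1)(Q_0+G_I)$. Therefore

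$$G_i\preceq\Gamma Q\qquad(i\in T). \tag{4.3}$$

The next lemma is where the second dimension is used. Near-orthogonality of oscillating strip functions goes back to Roth (1972). Here a related cancellation is applied at each level in turn, with a norm adapted to the block.

Let $\Psi$ be a measurable function with $|\Psi|\le1$, supported in $[-2\rho,2\rho]$ and orthogonal to all polynomials of degree less than $K$. For $u\in U^2$ put

$$S_I(u)=\frac1{|I|}\sum_{i\in T_I}\sum_{z\in X_i}\Psi(t_\ell(z))u(z),\qquad \|u\|_I=\max_{i\in T_I}\sum_{z\in Y_i}|u(z)|,$$

and let $\theta_I=\sup\{|S_I(u)|:u\in U^2,\ \|u\|_I\le1\}$. By (4.2), $|S_I(u)|\le\|u\|_I$, so that $\theta_I\le1$.

**LEMMA 4.3** *If $\ell$ is uniform on $\Omega$ and independent of the variables $\varepsilon$, then $E[\theta_{I^*}^2]\le w^2n^{-1+o(1)}$, uniformly in $\Psi$.*

**PROOF** Fix a block $I$ of level $k\ge1$ and introduce the line

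$$\tilde\ell(x)=\ell(x)+w\big(\varepsilon_0+\varepsilon_I(x-x_I)/|I|\big). \tag{4.4}$$

Hold $\tilde\ell$ and all the other variables $\varepsilon_J$ fixed. Regard $\ell$ as a function of $\varepsilon_0,\varepsilon_I$, and let $E'$ denote expectation over these two variables. The function $\hat\ell$ is then fixed on $I$. So are the sets $Y_i$ for $i\in I$, the sets $T_J$ for $J\subset I$, and the seminorm $\|\cdot\|_I$.

Let $z=(x,y)$ and $z'=(x',y')$ belong to distinct nonadjacent children of $I$. Then $|x-x'|\ge|I|/L$. Hence $(\varepsilon_0,\varepsilon_I)$ is an affine function of $(s,s')=(\ell(x),\ell(x'))$, with partial derivatives at most $L/w$ and Jacobian at most $L/w^2$ in absolute value. The density $p(s,s')$ therefore satisfies

$$|\partial_s^Kp|\le CLw^{-2}(L/w)^K .$$

When $p$ is integrated against $\Psi(y-s)\Psi(y'-s')$, we may subtract its Taylor polynomial of degree $K-1$ in $s$ about $y$. This gives

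$$\big|E'[\Psi(t_\ell(z))\Psi(t_\ell(z'))]\big|\le C\rho^2Lw^{-2}(\rho L/w)^K\le C/N. \tag{4.5}$$

Fix $u$ with $\|u\|_I\le1$. We have $S_I(u)=L^{-1}\sum_JS_J(u)$, summed over the remaining children, and $|S_J(u)|\le\theta_J$ for each of them. Expand the square, and use (4.5) for the pairs of distinct nonadjacent children. We obtain

$$E'[S_I(u)^2]\le\frac3{L^2}\sum_JE'[\theta_J^2]+\frac CN ,$$

where the sum may be extended over all children. Apply this to the at most $R^2$ Auerbach vectors $u_p$ of $\|\cdot\|_I$. Since $\theta_I^2\le R^2\sum_pS_I(u_p)^2$, it follows that

$$E'[\theta_I^2]\le R^4\Big(\frac3{L^2}\sum_JE'[\theta_J^2]+\frac CN\Big). \tag{4.6}$$

For real $k\in[0,K]$, let $\Omega_k$ be the set of lines with $|a|\le(2K-2k+1)w$ and $|b|\le(2K-2k+1)wN$. For integer $k$, let $\Theta_k$ be the average, over the blocks $I$ of level $k$, of

$$\int_{\Omega_k}E_\varepsilon[\theta_I^2]\,da\,db ,$$

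where $E_\varepsilon$ is expectation over all the variables $\varepsilon$.

For fixed $\varepsilon$, (4.4) is a translation of $(a,b)$ by at most $w$ in $a$ and at most $wN$ in $b$. It preserves area. Moreover, $\ell\in\Omega_k$ implies $\tilde\ell\in\Omega_{k-1/2}$, which in turn implies $\ell\in\Omega_{k-1}$. Integrate (4.6) over $\tilde\ell\in\Omega_{k-1/2}$ and over the other variables $\varepsilon_J$. Since $\Omega_0$ has area at most $Cw^2N$, the result is

$$\Theta_k\le R^4\big(3\Theta_{k-1}/L+Cw^2\big),\qquad\Theta_0\le Cw^2N .$$

As $L^K=N$, we get $\Theta_K\le CR^{4K}w^2$. The set $\Omega$ is contained in $\Omega_K$ and has area $n/16$, and the lemma follows. □

**PROOF OF THEOREM 4.1** Property (i) follows from (4.2). Under the hypothesis of (ii), relations (4.2) and (4.3) give $Q(h)\le\kappa\|h\|^2+3KM+\frac12Q(h)$, which proves (ii).

For (iii), take equally spaced nodes $-\rho=\tau_1<\dots<\tau_K=\rho$, with fundamental polynomials $l_1,\dots,l_K$. Let $P^0_\tau=\sum_pl_p(\tau)A_{\tau_p}$ be the Lagrange polynomial of $A_\tau$. Then $A_\tau(h)-P_\tau^0(h)$ is the sum $S_{I^*}(h^2)$ formed with the kernel

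$$\Psi_\tau(s)=\varphi(s-\tau)-\sum_pl_p(\tau)\varphi(s-\tau_p).$$

This kernel is orthogonal to the polynomials of degree less than $K$, because convolution with $\varphi$ preserves that class and interpolation reproduces it.

Furthermore, $\Psi_{-\rho}=0$. For $|\tau|\le\rho$, the derivative $\partial_\tau\Psi_\tau$ is bounded by $C$, is supported in $[-2\rho,2\rho]$, and has the same orthogonality property. Let $\theta(\tau)$ be the value of $\theta_{I^*}$ for the kernel $\partial_\tau\Psi_\tau$. By (4.3), $\|h^2\|_{I^*}\le w\Gamma Q(h)$. Thus

$$\sup_{|\tau|\le\rho}|A_\tau(h)-P^0_\tau(h)|\le\Big(w\Gamma\int_{-\rho}^{\rho}\theta(\tau)\,d\tau\Big)Q(h)\qquad(h\in U).$$

By Lemma 4.3, the factor in parentheses has expectation at most $w^3n^{-1/2+o(1)}$. This is $o(1/w)$, since $w^4\le n^{4/9}$. So the factor is at most $1/w$ with probability $1-o(1)$, and then $P_\tau=P_\tau^0+Q/w$ satisfies (iii). □

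## 5. Lower Bounds for Semidefinite Formulations

A finite tuple $h$ in $U$ will be called a $(U,B)$-*certificate* for the line $\ell$ if

$$\|h\|^2\le B\qquad\text{and}\qquad|h|^2+\delta^2=t_\ell\,u\ \text{ on $X$, for some }u\in U^2 .$$

It is *bounded by $M$ at $(w,\nu)$* if $\sigma_i(|h|^2+\delta^2;\ell,w)\le M$ for all but at most $\nu N$ columns. For $\nu<1$ this forces

$$M\ge\delta^2. \tag{5.1}$$

The next theorem carries out the division. As in Scheiderer's (2018) treatment of the continuous moment problem, we pass to a generic position where the representation behaves regularly. In the present case the regularity is supplied by Theorem 4.1.

**THEOREM 5.1** *Let $\dim U=R\ge1$, $B\ge2$ and $0<\nu\le1/2$, with $R$, $\log B$ and $1/\nu$ subpolynomial. Let $n^{1/10}\le w\le n^{1/9}$. Then there is $\nu'\in(0,1/2]$, with $1/\nu'$ subpolynomial, such that most lines have the following property. If the line has a $(U,B)$-certificate bounded by some $M\le n$ at $(4Kw,\nu')$, then it has a $(U[KR],\,Bn^{3KR})$-certificate bounded by $n^{-1/25}M$ at $(w/L^4,\nu)$.*

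**PROOF** Apply Theorem 4.1 with $\kappa=\delta^2/B$ and with $\nu/2$ in place of $\nu$. Put $\nu'=1/(2\Gamma)$. Take a uniform random line $\ell\in\Omega$, together with its $T$, $Q$ and $P_\tau$, and an independent $\tau_0$ uniform on $[-\rho/2,\rho/2]$. The law of $\ell_0=\ell+\tau_0$ differs from the uniform law on $\Omega$ by $O(\rho/n)$ in total variation. It therefore suffices to show that $\ell_0$ has the stated property with probability $1-o(1)$. We write $s=t_\ell$ and $t=t_{\ell_0}=s-\tau_0$.

*Step 1. Conditions on $\tau_0$.* For a function $u$ on $X$ let

$$a_\tau(u)=\frac1N\sum_{i\in T}\sum_{z\in X_i}\varphi(s(z)-\tau)|u(z)|,\qquad\|u\|_*=\frac1{2\rho}\int_{-\rho}^\rho a_\tau(u)\,d\tau .$$

Let $\omega(\tau)$ be the sum of the values of $a_\tau$ at the Auerbach vectors of $\|\cdot\|_*$ on $U^2$. Then $a_\tau(u)\le\omega(\tau)\|u\|_*$ for $u\in U^2$ and $|\tau|\le\rho$. The mean of $\omega$ over $[-\rho,\rho]$ is at most $R^2$. By Markov's inequality, with probability $1-O(R^2/L)$,

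$$\omega(\tau_0)\le L,\qquad\frac1{2\rho}\int_{|\tau-\tau_0|\le\rho/L}\omega(\tau)\,d\tau\le\frac12. \tag{5.2}$$

Choose a $Q$-orthonormal basis $v=(v_1,\dots,v_R)^{\mathrm T}$ of $U$, and identify quadratic forms with symmetric matrices. Put

$$\eta=w^{-1/2},\qquad q(\tau)=\det(P_\tau+\eta\,\mathrm{Id}).$$

The polynomial $q$ has degree at most $KR$ and is positive on $[-\rho,\rho]$. With probability $1-O(R/L)$,

$$|\tau_0-\zeta|\ge\rho/L\quad\text{for every complex zero $\zeta$ of }q. \tag{5.3}$$

Assume (5.2) and (5.3). Neither condition involves a certificate.

*Step 2. A certificate is small along the line.* Let $h$ be a certificate for $\ell_0$ as in the theorem, and write $g=|h|^2+\delta^2=tu$. The strip $|s|\le3Kw$ lies in the strip $|t|\le4Kw$, and $\kappa\|h\|^2\le\delta^2\le M$. Hence property (ii) gives

$$Q(h)\le CM. \tag{5.4}$$

By property (i),

$$\int_{-\rho}^\rho a_\tau(g)\,d\tau\le w\,(Q(h)+3\delta^2)\le CwM .$$

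If $|\tau-\tau_0|>\rho/L$, then $|t|\ge\rho/(2L)$ at every point that contributes to $a_\tau$. For such $\tau$ we get $a_\tau(u)\le(2L/\rho)a_\tau(g)$. By (5.2), these values of $\tau$ account for at least half of $\|u\|_*$. Therefore

$$\|u\|_*\le CLwM/\rho^2=CL^5M/w .$$

At the points that contribute to $a_{\tau_0}$ we have $|t|\le2$. Thus $a_{\tau_0}(g)\le2a_{\tau_0}(u)\le2L\|u\|_*$. On the other hand, each column contains a point with $|t|\le5/4$, so that $a_{\tau_0}(g)\ge A_{\tau_0}(h)+\delta^2/16$. Together with (iii) and (5.4), this yields

$$P_{\tau_0}(h)+\delta^2\le CL^6M/w. \tag{5.5}$$

*Step 3. Division by $t$.* For $|\tau|\le\rho$ put $D(\tau)=\eta(P_\tau+\eta\,\mathrm{Id})^{-1}$. Diagonalizing $P_\tau\succeq0$, we see that

$$0\preceq D(\tau)\preceq\mathrm{Id},\qquad D(\tau)P_\tau D(\tau)\preceq\eta\,\mathrm{Id},\qquad(\mathrm{Id}-D(\tau))^2\preceq P_\tau/\eta. \tag{5.6}$$

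By Cramer's rule, $H(\tau)=D(\tau)q(\tau)/q(\tau_0)$ is a symmetric matrix polynomial of degree at most $KR$, and $H(\tau_0)=D(\tau_0)$.

Let $w'=w/L^4$ and $\Delta=[\tau_0-2w',\tau_0+2w']$. By (5.3), on $\Delta$ we have

$$0<q(\tau)/q(\tau_0)\le(1+2/L)^{KR}\le2 .$$

Together with (5.6) and A. A. Markov's inequality for the derivative of a polynomial, this gives, in the operator norm,

$$\|H(\tau)\|\le2,\qquad H(\tau)A_\tau H(\tau)\preceq4\eta\,\mathrm{Id},\qquad\|H'(\tau)\|\le\frac{(KR)^2}{w'}\le\frac L{w'}\qquad(\tau\in\Delta). \tag{5.7}$$

Write $h_k=v^{\mathrm T}\beta_k$, so that $\sum_k|\beta_k|^2=Q(h)$, and define

$$\tilde h_k=v^{\mathrm T}\big(\mathrm{Id}-H(\tau_0)+H(s)\big)\beta_k .$$

Then $\tilde h_k=h_k+tf_k$, where $f_k$ and $\tilde h_k$ belong to $U[KR]$. Consequently

$$|\tilde h|^2+\delta^2=t\Big(u+\sum_k(h_k+\tilde h_k)f_k\Big),$$

and the expression in parentheses lies in $U[KR]^2$.

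On $X$ we have $|t|\le n$, so Chebyshev's bound for the growth of a polynomial outside $\Delta$ gives $\|H(s)\|\le2n^{KR}$. Also $\|v_p\|^2\le1/\kappa=Bn^3$, by (i). Hence

$$\|\tilde h\|^2\le CR\,Bn^3\,n^{2KR}M\le Bn^{3KR}.$$

Thus $\tilde h$ is a certificate of the required kind.

*Step 4. The size of the remainder.* We estimate

$$\frac1N\sum_{i\in T}\sigma_i(|\tilde h|^2;\ell_0,w')=\frac1{Nw'}\sum_{i\in T}\ \sum_{z\in X_i,\,|t|\le w'}\ \int_\Delta\varphi(s-\tau)\,|\tilde h|^2\,d\tau .$$

Under the integral write

$$\tilde h_k=v^{\mathrm T}(\mathrm{Id}-D(\tau_0))\beta_k+v^{\mathrm T}H(\tau)\beta_k+v^{\mathrm T}(H(s)-H(\tau))\beta_k .$$

At the cost of a factor three, the three terms may be treated separately. For every $\beta\in\mathbb R^R$, property (i) gives

$$\frac1N\sum_{i\in T}\sigma_i\big((v^{\mathrm T}\beta)^2;\ell_0,w'\big)\le L^4|\beta|^2. \tag{5.8}$$

By (5.8), (5.6) and (5.5), the first term contributes at most

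$$L^4P_{\tau_0}(h)/\eta\le CL^{10}w^{-1/2}M .$$

By (5.7) and (5.4), the second contributes at most

$$\frac1{w'}\int_\Delta\sum_k\beta_k^{\mathrm T}H(\tau)A_\tau H(\tau)\beta_k\,d\tau\le16\eta\,Q(h)\le Cw^{-1/2}M .$$

In the third term, $s,\tau\in\Delta$ and $|s-\tau|\le2$. By (5.7), and by (5.8) applied to the $R$ unit vectors, it contributes at most

$$RL^4(2L/w')^2Q(h)\le CRL^{14}w^{-2}M .$$

Adding the bound on $\delta^2$ from (5.5), we arrive at

$$\frac1N\sum_{i\in T}\sigma_i(|\tilde h|^2+\delta^2;\ell_0,w')\le CL^{10}w^{-1/2}M .$$

At most $CN/L\le\nu N/2$ of the summands exceed $L^{11}w^{-1/2}M$, and at most $\nu N/2$ columns lie outside $T$. Since $L^{11}w^{-1/2}\le n^{11/K-1/20}\le n^{-1/25}$, the proof is complete. □

**PROOF OF THEOREM 3.1** Suppose that no $c$ has the stated property. Then, along some sequence $n\to\infty$, there are sets $X$ and $\mathcal C$ as in the theorem with formulations of subpolynomial size. Let $U_0$ be spanned by the affine functions and the space $V$ of Lemma 3.2. Define, for $0\le j\le100$,

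$$R_j=\dim U_j,\qquad U_{j+1}=U_j[KR_j],\qquad B_0=n^5,\qquad B_{j+1}=B_jn^{3KR_j},$$

$$W_j=n^{1/9}(4KL^4)^{-j}.$$

Since $R_{j+1}\le R_j(KR_j+1)^2$, all $R_j$ and $\log B_j$ are subpolynomial. Each $W_j/(4K)$ lies in $[n^{1/10},n^{1/9}]$, because $(4KL^4)^{101}\le n^{505/K}<n^{1/90}$.

Put $\nu_{100}=1/2$. For $j=99,\dots,0$, let $\nu_j$ be the number $\nu'$ that Theorem 5.1 provides for $U_j$, $B_j$, $\nu_{j+1}$ and $w=W_j/(4K)$. Most lines have all hundred of the resulting properties. We can therefore choose a line $\ell$ that has them all and for which (3.1) is valid on $\mathcal C$.

By Lemma 3.2, $|h|^2+\delta^2=t_\ell^2$ on $X$ for some tuple $h$ in $U_0$. This is a $(U_0,B_0)$-certificate bounded by $3n^{2/9}$ at $(W_0,\nu_0)$. After a hundred applications of Theorem 5.1 we obtain a certificate that is bounded at $(W_{100},1/2)$ by

$$3n^{2/9-4}<n^{-3}=\delta^2 .$$

This contradicts (5.1). □

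The lower bound persists for one fixed objective function, even if the program need not recognize impossible moments.

**COROLLARY 5.2** *Let $\xi_1,\xi_2$ take values in $\{0,\dots,n\}$, and let $\mu=(\mu_{10},\mu_{01},\mu_{20},\mu_{11})$. Suppose that, for every feasible $\mu$, the sharp lower bound on $E[\xi_2^2]$ equals*

$$\inf_u\{f_0(\mu,u):F(\mu,u)\succeq0\},$$

*where $f_0$ and the $r\times r$ matrix $F$ are affine in $(\mu,u)$. Then $r\ge n^c/2$ for all sufficiently large $n$.*

**PROOF** By Theorem 1.1(a), the set of feasible $\mu$ has a linear formulation of size $O(\log n)$. Let $\mathcal C$ consist of the pairs $(\mu,\mu_{02})$ such that $\mu$ is feasible and $\mu_{02}\ge f_0(\mu,u)-\delta^2$ for some $u$ with $F(\mu,u)\succeq0$. This set contains the moment polytope and has a formulation of size $r+O(\log n)$.

On $\mathcal C$, the coordinate $\mu_{02}$ is at least the sharp bound minus $\delta^2$. The coefficient of $y^2$ in $t_\ell^2$ is one, so (3.2) implies that (3.1) is valid on $\mathcal C$ for most lines. Theorem 3.1 applies. □

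## 6. Lower Bounds for Linear Formulations

For linear formulations a direct argument gives an explicit exponent. It combines the hyperplane separation method (see Rothvoß (2017)) with the classical $L^2$ smoothing property of averages along lines.

**THEOREM 6.1** *Let $X=\{0,\dots,n\}^2$. Every linear formulation of $\mathcal M(X)$ has size at least $c_0\sqrt n$, and there is one of size $O(n\log n)$.*

**PROOF** For the upper bound, apply the two facts of Section 2 to the $n+1$ columns of the grid.

Given a linear formulation of size $r$, linear programming duality yields, as in Lemma 3.2,

$$t_\ell(z)^2=\sum_{k=0}^ru_k(\ell)v_k(z),\qquad u_k,v_k\ge0,$$

for all lines $\ell$ and all $z\in X$. Taking the coefficient vector of least norm makes the $u_k$ measurable.

Let $\psi(s)=-1$ for $|s|\le1/4$, let $\psi(s)=1$ for $1/4<|s|\le1/2$, and let $\psi=0$ elsewhere. Then $\int\psi=0$ and $\int s^2\psi(s)\,ds=1/16$. For a function $g(\ell,z)$ put

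$$\langle g\rangle=\int_0^1\!\!\int_{\mathbb R}\sum_{z\in X}\psi(t_\ell(z))\,g(\ell,z)\,db\,da .$$

In particular, $\langle t_\ell^2\rangle=(n+1)^2/16$.

Let $\beta$ be a complex function on $X$ with $|\beta|\le1$, and put $S(a,b)=\sum_z\beta(z)\psi(y-ax-b)$. By Plancherel's theorem in $b$, and then Parseval's identity in the variable $a\omega$,

$$\int_0^1\!\!\int_{\mathbb R}|S|^2\,db\,da\le\int_{\mathbb R}|\hat\psi(\omega)|^2\Big(1+\frac1{|\omega|}\Big)\sum_x\Big|\sum_y\beta(x,y)e^{-2\pi i\omega y}\Big|^2d\omega\le Cn^2 .$$

The last step uses $|\hat\psi(\omega)|\le C\min(|\omega|,1/|\omega|)$ and Parseval's identity on each unit interval. Since $S$ vanishes for $|b|>n+1$, the Cauchy–Schwarz inequality gives

$$|\langle\alpha(\ell)\beta(z)\rangle|\le Cn^{3/2}\qquad\text{whenever }|\alpha|,|\beta|\le1. \tag{6.1}$$

Where $\psi(t_\ell(z))\ne0$, we have $0\le u_kv_k\le t_\ell^2\le1$. At such points the formula for the characteristic function of the Cauchy distribution gives

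$$u_kv_k=\int_{\mathbb R}u_k^{i\lambda}v_k^{i\lambda}\frac{d\lambda}{\pi(1+\lambda^2)},$$

with the convention $0^{i\lambda}=0$. Thus (6.1) implies $|\langle u_kv_k\rangle|\le Cn^{3/2}$. Summing over $k$, we obtain $(n+1)^2/16\le C(r+1)n^{3/2}$. □

This completes the proof of Theorem 1.1.

**REMARK** We have not computed the constant $c$ of Theorem 3.1, and the value furnished by the proof is extremely small. The correct exponents remain open for both kinds of formulations. The results concern the size of formulations and make no assertion about the running time of other methods for solving (1.1).
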